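# Sharp Iteration Bounds for Learning Boolean XOR with Gradient Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Taheri, Thrampoulidis and Mazumdar showed that a constant-width quadratic network learns the $d$-dimensional Boolean XOR distribution in $O(\log d)$ steps of SGD with batch size $n=\widetilde O(d)$. We study how far this iteration count can be reduced.

For their network, at every width $m$ up to nearly $d$, the best step-size schedule needs $\log(d/\sqrt m)/\log(1+n/d)$ steps, up to an additive constant. With constant width and a constant step-size, the optimum is $(\frac12+o(1))\log d/\log\log d$, however large the batch. We then construct a smooth activation with which the same algorithm learns XOR, and every other parity, exactly in **one step** from $20d$ samples. Finally, we prove that standard narrow networks cannot imitate this example. With polynomial, ReLU, tanh, GELU or similar activations, they need $\Omega(\log d/\log(1+n/d))$ steps at any fixed depth, for arbitrary step-sizes and momentum. For polynomial networks the leading constant is sharp.

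## 1 Introduction

### 1.1 Overview

The XOR distribution is a standard test of feature learning. The input is uniform on $\{\pm1\}^d$ and the label is the product of two coordinates. Guarantees in the kernel regime use about $d^2$ samples, whereas SGD with large steps needs only $\widetilde O(d)$.

Taheri, Thrampoulidis and Mazumdar [TTM24] achieve this sample size with constant width and $O(\log d)$ iterations. They use a quadratic activation, the linear loss and step-size $\eta=m$. We ask how many iterations can be saved by changing first the step-size and width, then the activation, and finally the whole architecture. Table 1 gives the answers at their batch size.

| | Activation | Width | Step-size | Iterations |
|---|---|---|---|---|
| [TTM24] | quadratic | constant | $m$ | $O(\log d)$ |
| Thm. 2.1(b) | quadratic | constant | best constant | $\ell_d/2$ |
| Thm. 2.1(a) | quadratic | $\Theta(d^\gamma)$, $0\le\gamma<1$ | best schedule | $(1-\gamma/2)\,\ell_d/14$ |
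| Thm. 2.2 | constructed, smooth | $2$ | large | $1$ |
| Thm. 2.3 | polynomial (also the loss) | $d^{o(1)}$ | any | $\ge \ell_d/14$ |
| Thm. 2.3 | ReLU | $d^{o(1)}$ | any | $\ge \ell_d/28$ |
| Thm. 2.3 | tanh, GELU, etc. | constant | any | $\ge \ell_d/28$ |

*Table 1: Iterations for learning XOR with $n=d\log^{14}d$ samples available per step. Here $\ell_d:=\log d/\log\log d$, and factors $1+o(1)$ are omitted.*

Our contributions are as follows.

- In Theorem 2.1, we determine the optimal iteration count of the quadratic network in terms of width and batch size. We also identify a barrier for constant step-sizes that more data cannot remove.
- In Theorem 2.2, we change only the activation and the step-size, and reach zero test error in one step. The activation is $1$-Lipschitz and $1$-smooth and vanishes at zero, as assumed in the deep-network results of [TTM24]. These assumptions therefore imply no nontrivial iteration lower bound.
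- In Theorem 2.3, we prove a lower bound for standard networks from the geometry of their level sets. It assumes nothing about the size of the weights, gradients or step-sizes.

### 1.2 Prior works

**XOR and large batches.** Gradient methods for sparse parities are analyzed in [BEG+22, Gla24, TTM24]. The quadratic update is a noisy power iteration [HP14]. Arnaboldi et al. [ADK+24] study trade-offs between batch size and time for Gaussian single-index targets. Theorem 2.1 locates the optimum for Boolean XOR to within four steps. It also captures the effect of width, which lets the network classify before individual neurons align with the signal.

**Lower bounds for gradient methods.** Ben Arous et al. [BGJ21] prove a $d\log d$ sample bound for single-sample spherical SGD with small steps. Kovačević et al. [KJW+26] point out the difficulty of extending such bounds to all batch sizes and schedules. Barzilai and Shamir [BS26] allow general architectures and Boolean inputs. They assume batch size one, bounded gradients, a small step-size and a bound on a gradient condition number along the trajectory.

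For Gaussian data, limitations of one or boundedly many steps appear in [DKL+23, CMW20]. Simchowitz et al. [SER18] prove logarithmic query bounds for PCA by tracking the overlap of the queries with the signal, and we borrow this strategy. The Gaussian conditioning behind [CMW20, SER18] has no exact analogue on the hypercube, where one generic linear measurement determines the entire input. Theorem 2.2 shows that SGD can exploit this difference. We know of no earlier lower bound growing with $d$ for the number of SGD steps on Boolean XOR when $n\ge d$.

**Simulation by SGD.** Abbe and Sandon [AS20] and Abbe et al. [AKM+21] simulate learning algorithms by SGD on large, specially built and specially initialized networks. We use their idea of extracting samples from a precise gradient, but with two neurons, Gaussian initialization and one step. The complexity moves into the activation, as in the approximation results of [MP99]. Our decoding uses ideas from the hidden subset sum problem [NS99] and from Odlyzko's work on spans of random sign vectors [Odl88].

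### Notation

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_2$ for the spectral norm. For $v\in\mathbb R^d$, $v_U$ denotes its first two coordinates and $v_\perp$ the rest. The $2\times2$ matrix $J$ swaps two coordinates. Logarithms are natural, and asymptotics are as $d\to\infty$.

## 2 Main results

Let $x$ be uniform on $\{\pm1\}^d$ and $y=x(1)x(2)$. Each iteration uses $n$ fresh samples, and we set $\lambda:=n/d$. The test error after $T$ iterations is $\mathrm{err}_T:=\Pr_{x,y}(y\Phi(w^T,x)\le0)$.

The first two theorems concern the network and the linear-loss SGD update

$$
\Phi(w,x)=\frac1m\sum_{j=1}^m a_j\sigma(\langle w_j,x\rangle),\qquad
w_j^{t+1}=w_j^t+\frac{\eta_ta_j}{mn}\sum_{i=1}^n y_i\sigma'(\langle w_j^t,x_i\rangle)x_i. \tag{1}
$$

Here $m$ is even, half of the $a_j$ equal $1$ and half equal $-1$, and the $w_j^0\sim N(0,I/d)$ are independent. The XOR theorem of [TTM24] takes $\sigma(t)=t^2/2$, $\eta_t=m$ and $n\ge d\log^{14}d$.

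### 2.1 Optimal step-sizes for the quadratic network

**Theorem 2.1 (Iterations, width and batch size).** *Let $\sigma(t)=t^2/2$, $n\ge d\log^5d$ and $m\le d/\log^5d$, and let the step-sizes be deterministic. Define*
$$T_m:=\frac{\log(d/\sqrt m)}{\log(1+n/d)}.$$

*(a) If $T\le T_m-1$, every schedule has $\mathbb E[\mathrm{err}_T]=\frac12+o(1)$. If $T=\lceil T_m\rceil+2$, the schedule with $\eta_t=mn/d$ for $t<T-1$ and $\eta_{T-1}=m$ has $\mathbb E[\mathrm{err}_T]=o(1)$.*

*(b) Fix $m$ and $\epsilon\in(0,\frac12)$. If $T\le(\frac12-\epsilon)\ell_d$, every constant step-size has $\mathbb E[\mathrm{err}_T]=\frac12+o(1)$. If $T=\lceil(\frac12+\epsilon)\ell_d\rceil$, the step-size $\eta=m\log d/(\log\log d)^2$ has $\mathbb E[\mathrm{err}_T]=o(1)$.*

To interpret the theorem, put $s=\eta/m$. One step multiplies the squared signal by $(1+s)^2$ and the squared noise by $1+s^2/\lambda$. The ratio is largest at $s=\lambda$, where it equals $1+\lambda$.

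However, a large step amplifies the feature of the wrong class almost as much as that of the right class, by $|1-s|$ against $1+s$. This causes the barrier in (b). A single step with $s=1$ removes the wrong feature. The proof is in Appendix A.

### 2.2 One step suffices with another smooth activation

A *signed parity* is a function $\pm\prod_{l\in I}x(l)$ with $I\subseteq[d]$.

**Theorem 2.2 (Learning every parity in one step).** *Let $d$ be large, $n=20d$ and $m\le d$. There are a step-size $\eta\le e^{\mathrm{poly}(d)}$ and a $C^\infty$ activation with $\sigma(0)=0$ and $|\sigma'|,|\sigma''|\le1$ such that the following holds. If the labels are given by any signed parity, then one step of (1) gives $\mathrm{err}_1=0$ with probability $1-O(1/d)$.*

Neither $\sigma$ nor $\eta$ depends on the target. The proof, in Appendix B, uses the fact that inner products of Boolean vectors are integers. After one step, the digits of a test pre-activation describe the test point and most of the batch, up to a signed permutation of coordinates.

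The activation is a smoothed lookup table of exponential size, so this is not a practical method. Its role is to show that a lower bound on the hypercube must use more than width and smoothness.

**Remark.** The activation $\sigma_d$ depends on $d$, but it has compact support away from zero. For rapidly growing $\rho_d\ge1$, the summands of $\sum_d\sigma_d(t/\rho_d)$ have disjoint supports. This single activation works for all large $d$, provided the initialization is multiplied by $\rho_d$ and the step-size by $\rho_d^2$.

### 2.3 A lower bound for standard networks

Consider now a network $\Phi=H(W^\top x;\theta)$ with first layer $W\in\mathbb R^{d\times m}$, remaining parameters $\theta$ and loss $f$. The batch gradient in $W$ is

$$\frac1n\sum_{i=1}^n x_i\,\psi(y_i,W^\top x_i;\theta)^\top,\qquad \psi(y,z;\theta):=\nabla_z f(yH(z;\theta)).$$

At kinks, $\psi$ is computed by backpropagation with a fixed convention.

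A *span method* starts from $W_0$ with i.i.d. centered Gaussian entries. It keeps the columns of $W_t$ in the span $V_t$ of the columns of $W_0$ and of all previous batch gradients. Subject to this, $W_t$ and $\theta_t$ are arbitrary measurable functions of the past. This includes SGD with data-dependent step-sizes for each neuron, momentum, weight decay and neuron normalization. It excludes coordinatewise methods such as Adam.

We treat three classes, each with a constant $\alpha$.

- **(P)** The activations and the loss are polynomials, with depth and degrees fixed. Here $\alpha=1$.
- **(R)** The network is a ReLU network of fixed depth with all widths at most $m$, and the loss is convex. Here $\alpha=\frac12$.
- **(D)** The width $m$ and the maps $H,\psi$ do not depend on $d$, and these maps are definable in an o-minimal expansion of the real field. Here $\alpha=\frac12$.

By [Wil99], class (D) contains every fixed architecture and loss built from arithmetic, comparisons, $\exp$, $\log$ and $\mathrm{erf}$. In particular, it covers tanh, sigmoid, softplus and GELU networks with the logistic, hinge, square or linear loss.

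**Theorem 2.3 (Iteration lower bound).** *Fix one of these classes and $\epsilon\in(0,\frac12)$. There is $\delta>0$ such that the following holds. If $m\le d^\delta$, $d\le n\le d^{1+\delta}$ and*
$$T\le(\alpha-\epsilon)\frac{\log d}{\log(1+n/d)},$$
*then every span method has $\mathrm{err}_T\ge\frac12-o(1)$ with probability $1-o(1)$.*

Suppose $d\log^5d\le n\le d^{1+o(1)}$. By Theorems 2.1 and 2.3, two quadratic neurons are asymptotically optimal among all networks of width $d^{o(1)}$ in class (P). They are optimal within a factor of two in classes (R) and (D).

**Remark.** The proof, in Appendix C, conditions on a slightly blurred copy of the pre-activations. The blur is used only in the analysis. Given this copy, the conditional mean of a Boolean input is nearly what it would be with Gaussian irrelevant coordinates. For the three classes, the blur moves only about $\sqrt d$ samples across any level set of $\psi$. This limits the use of fine digits, on which Theorem 2.2 relies.

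## 3 Conclusions and Future Directions

With batch size $d\log^{14}d$, the iteration bound of [TTM24] can be improved by a factor of order $\log\log d$. Standard narrow networks cannot do better, although a specially built smooth activation needs only one step. We leave three questions open.

- We expect $\alpha=1$ in classes (R) and (D), but have not proved it. Our argument loses a factor of two when a gradient is carried by a small fraction of the batch.
- Theorem 2.3 covers width up to a small power of $d$, and Theorem 2.1 up to $d/\log^5d$. Our lower bounds do not address wider networks or reused batches.
- It would be interesting to know how many bits of precision are needed to learn XOR in one step from $\widetilde O(d)$ samples.

# Appendix

Auxiliary symbols are local to each appendix.

## A Proof of Theorem 2.1

### A.1 Running the iteration backwards

Number the batches in reverse order. Let $s_t=\eta_{T-1-t}/m$, and let $M_t=\frac1n\sum_iy_ix_ix_i^\top$ be computed on the corresponding batch. For a test point $(x,y)$ and $a=\pm1$, define

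$$v_0^a=x,\qquad v_{t+1}^a=(I+as_tM_t)v_t^a.$$

The $M_t$ are symmetric, so $\langle w_j^T,x\rangle=\langle w_j^0,v_T^{a_j}\rangle$. Condition on the batches and the test point. Then $2md\,y\Phi$ has the law of $\|v_T^y\|^2\chi-\|v_T^{-y}\|^2\chi'$, where $\chi,\chi'$ are independent $\chi^2_{m/2}$ variables. The prediction is therefore correct with probability

$$\Pr\big(\log(\chi'/\chi)<\log R\big),\qquad R:=\|v_T^y\|^2/\|v_T^{-y}\|^2.$$

The variable $\log(\chi'/\chi)$ is symmetric, with density $O(\sqrt m)$ and variance $O(1/m)$. Hence:

- if $\sqrt m\log R\to0$ in probability, the expected error is $\frac12+o(1)$;
- if $\sqrt m\log R\to+\infty$ in probability, the expected error is $o(1)$.

### A.2 Signal and noise

Put $g_t=1+s_t^2/\lambda$, $G_t=\prod_{r<t}g_r$ and $\Gamma_t=\prod_{r<t}(1+|s_r|)$. Let $\omega_t=1-1/g_t$ for $t<T$, and $\omega_T=1$.

**Lemma 1.** *Let $T\le\log d$. With probability $1-O(1/\log d)$, for both signs $a$ and all $t\le T$,*

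$$\Big\|v_{t,U}^a-\prod_{r<t}(1+ays_r)\,x_U\Big\|=o(\Gamma_t), \tag{2}$$

$$\|v_T^a\|^2=\Big(1+O\Big(\frac{\log^2d}{\sqrt d}\Big)\Big)\,G_T\Big(d+\sum_{t=1}^T\omega_t\frac{\|v_{t,U}^a\|^2}{G_t}\Big). \tag{3}$$

*The error terms are uniform over schedules.*

*Proof.* Fix $v$. The vectors $\xi_i=y_i\langle x_i,v\rangle x_i$ have mean $(Jv_U,0)$. Let $e=M_tv-(Jv_U,0)$. Since $\mathbb E\langle x_i,u\rangle^4\le3\|u\|^4$, the covariance of $\xi_{i,\perp}$ has spectral norm at most $3\|v\|^2$. Thus

$$\mathbb E\|e_U\|^2\le\frac{2\|v\|^2}n,\qquad \mathbb E\langle v_\perp,e_\perp\rangle^2\le\frac{3\|v_\perp\|^2\|v\|^2}n.$$

Moreover,

$$n^2\|e_\perp\|^2=(d-2)\sum_i\langle x_i,v\rangle^2+\sum_{i\ne j}\langle\xi_{i,\perp},\xi_{j,\perp}\rangle.$$

The two terms have variances at most $2nd^2\|v\|^4$ and $18n^2d\|v\|^4$, and the second has mean zero. So $\|e_\perp\|^2$ has mean $(d-2)\|v\|^2/n$ and relative standard deviation $O(d^{-1/2})$.

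Apply these bounds to $v=v_t^a$, which is independent of $M_t$. By Chebyshev's inequality and a union bound, with probability $1-O(1/\log d)$ every such deviation is at most $\log d$ times its root mean square. We work on this event and drop the superscript.

We have $\|v_{t+1}\|\le(1+|s_t|)(1+2/\sqrt\lambda)\|v_t\|$, so $\|v_t\|\le2\sqrt d\,\Gamma_t$. Step $t$ therefore adds an error $O(\Gamma_{t+1}\log d/\sqrt\lambda)$ to the first two coordinates. Since $Jx_U=yx_U$ and $T\log d/\sqrt\lambda=o(1)$, this gives (2).

For the other coordinates, the same bounds and $2|bc|\le b^2+c^2$ give

$$\|v_{t+1,\perp}\|^2=\big(1+O(\log d/\sqrt d)\big)\big(g_t\|v_{t,\perp}\|^2+(g_t-1)\|v_{t,U}\|^2\big).$$

Dividing by $G_{t+1}$ and unrolling gives (3). ∎

Since $m\le d/\log^5d$, the first factor in (3) contributes $o(1)$ to $\sqrt m\log R$.

### A.3 Proof of part (a)

By Cauchy–Schwarz, $(1+|s|)^2\le(1+\lambda)(1+s^2/\lambda)$. Hence $\Gamma_t^2/G_t\le(1+\lambda)^t$. By (2), the sum in (3) is $O((1+\lambda)^T)$. If $T\le T_m-1$, this is $O(d/(\lambda\sqrt m))$, so $\sqrt m\log R\to0$.

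The stated schedule has $s_0=1$ and $s_t=\lambda$ for $t\ge1$. For $t\ge1$, (2) gives $\|v_{t,U}^y\|^2=(2+o(1))\Gamma_t^2$ and $\|v_{t,U}^{-y}\|^2=o(\Gamma_t^2)$. Set

$$B:=\frac1d\sum_{t=1}^T\omega_t\frac{\Gamma_t^2}{G_t}\ge\frac{(1+\lambda)^{T-1}}d\ge\frac\lambda{\sqrt m}.$$

Up to the first factor in (3), $R$ equals $(1+(2+o(1))B)/(1+o(B))$. This is at least $1+K/\sqrt m$ for some $K\to\infty$. Thus $\sqrt m\log R\ge\log(1+K)-o(1)\to\infty$.

### A.4 Proof of part (b)

Let $s_t=s$ and $T\le(\frac12-\epsilon)\ell_d$. If $|s|\le\log d$, the sum in (3) is at most $3T(1+\log d)^{2T}=o(d)$. If $|s|>\log d$, then $T/|s|\to0$, and (2) gives $\|v_{t,U}^a\|^2=(2+o(1))\Gamma_t^2$ for both signs. In either case $R\to1$.

Now let $s=\log d/(\log\log d)^2$ and $T=\lceil(\frac12+\epsilon)\ell_d\rceil$. Then $G_T\to1$, $\sum_{t<T}\omega_t\to0$ and $\Gamma_T^2/d\to\infty$. Also $|1-s|^T=o(\Gamma_T)$, because $T/s\to\infty$. By (2) and (3), $R\to\infty$. ∎

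## B Proof of Theorem 2.2

### B.1 Good batches

Let $X\in\{\pm1\}^{n\times d}$ have the samples as rows. For $x\in\{\pm1\}^d$, let $X_x$ consist of the rows not orthogonal to $x$. Call $X$ *good* if its rows are distinct and, for every $x$:

- **(G1)** $X_xb$ has all entries in $\{\pm1\}$ only if $b$ is a signed coordinate vector. In particular, $X_x$ has rank $d$.
- **(G2)** Distinct signed parities differ on some row of $X_x$.

**Lemma 2.** *A batch of size $20d$ is good with probability $1-e^{-\Omega(d)}$.*

*Proof.* Fix $x$. A random row is orthogonal to $x$ with probability $o(1)$. It lies in a given proper subspace with probability at most $\frac12$. So the first $10d$ samples give $X_x$ rank $d$, except with probability $\Pr(\mathrm{Bin}(10d,0.4)<d)\le e^{-1.8d}$.

These rows leave at most $2^d$ candidates for $b$. If a candidate is not a signed coordinate vector, then $\langle b,\cdot\rangle^2-1$ is a nonzero function of degree at most two on the cube. It is therefore nonzero on at least a quarter of the cube. The candidate survives the other $10d$ samples with probability at most $0.8^{10d}$.

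For (G2), the product of two distinct signed parities is a signed parity other than $1$. Each of these equals $1$ on all rows of $X_x$ with probability at most $0.6^{20d}$. The total failure probability is at most

$$2^d\big(e^{-1.8d}+2^d\,0.8^{10d}+2^{d+1}\,0.6^{20d}\big)+n^22^{-d}=e^{-\Omega(d)}.\qquad∎$$

### B.2 Encoding the batch

Set $L=(d+1)!$ and $\vartheta=d^{-3}(2L+1)^{-d}$. Let $N=\lceil2dL/\vartheta\rceil$ and $\omega=d/N$, so that $L\omega<\vartheta$.

Divide $[-d,d)$ into cells $[j\omega,(j+1)\omega)$ with $-N\le j<N$. The *core* of a cell is its central closed interval of length $(1-d^{-3})\omega$. Define

$$\mathrm{slot}(j)=\lfloor d^5(j\omega+d)\rfloor,\qquad \mathrm{code}(j)=(1+Bj)D^{\mathrm{slot}(j)},$$

where $B=2d+1$ and $D=2d(1+BN)+1$. Call $(X,w)$ *good* if $X$ is good, $\|w\|_1\le d$, and:

- **(G3)** $|\langle b,w\rangle|\ge\vartheta$ for every nonzero $b\in\mathbb Z^d$ with $\|b\|_\infty\le L$.
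- **(G4)** Each $\langle w,x_i\rangle$ lies in the core of a cell $j_i$, and these cells have distinct slots.

For good $X$ and $w\sim N(0,I/d)$, the pair is good with probability $1-O(d^{-2})$. Indeed, the norm bound fails with exponentially small probability. Each $b$ violates (G3) with probability at most $\vartheta\sqrt d$. Each sample misses the cores with probability $O(d^{-3})$. Finally, $\langle w,x_i-x_l\rangle$ has variance at least $4/d$, so two samples share a slot with probability $O(d^{-4.5})$.

For a good pair, a signed parity $h$ and a point $x$, define

$$z(X,w,h,x)=\langle w,x\rangle+4dK,\qquad K=\sum_i h(x_i)\langle x_i,x\rangle\,\mathrm{code}(j_i). \tag{4}$$

Write $K$ in base $D$ with digits in $[-\frac{D-1}2,\frac{D-1}2]$. The digit in position $\mathrm{slot}(j_i)$ is $v_i(1+Bj_i)$, where $v_i=h(x_i)\langle x_i,x\rangle\in[-d,d]$. Its residue modulo $B$ determines $v_i$, and if $v_i\ne0$ the digit then determines $j_i$.

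Thus $K$ determines the pairs $(j_i,v_i)$ for all rows of $X_x$. Also $K\neq0$, so $|z|\ge3d$.

### B.3 Decoding the label

**Lemma 3.** *If $(X,w)$ and $(X',w')$ are good and $|z(X,w,h,x)-z(X',w',h',x')|\le\omega$, then $h(x)=h'(x')$.*

*Proof.* The hypothesis forces $K=K'$ and $|\langle w,x\rangle-\langle w',x'\rangle|\le\omega$. Order the rows of $X_x$ and $X'_{x'}$ so that their pairs $(j_i,v_i)$ agree. Append the rows $x$ and $x'$ to obtain matrices $Y$ and $Y'$. Then $\|Yw-Y'w'\|_\infty\le\omega$.

By Cramer's rule, $\ker Y^\top$ is spanned by integer vectors $u$ with at most $d+1$ nonzero entries, each at most $d!$ in absolute value. For such $u$,

$$|\langle Y'^\top u,w'\rangle|\le L\omega<\vartheta,$$

so (G3) gives $Y'^\top u=0$. Hence $Y'=YP$ for some matrix $P$. By (G1), each column of $P$ is a signed coordinate vector. Since $Y'$ has rank $d$, $P$ is a signed permutation.

It follows that $\langle x_i',x'\rangle=\langle x_i,x\rangle\ne0$. Since $v_i=v_i'$, we get $h(x_i)=h'(P^\top x_i)$ on all rows of $X_x$. By (G2), $h=h'\circ P^\top$ everywhere. Therefore $h(x)=h'(x')$. ∎

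Let $Z_\pm$ be the set of all values (4) with $h(x)=\pm1$. These two sets are bounded, lie outside $(-3d,3d)$, and are at distance at least $\omega$ from each other.

Choose a smooth, compactly supported $\sigma_0$ that vanishes near zero, has derivative $\mathrm{code}(j)$ on the core of cell $j$, and equals $\pm1$ on $Z_\pm$. All codes and inverse gaps are at most $e^{\mathrm{poly}(d)}$. Standard cutoffs therefore give $|\sigma_0'|,|\sigma_0''|\le A$ for some $A\le e^{\mathrm{poly}(d)}$. Take $\sigma=\sigma_0/A$ and $\eta=4dmnA$.

Let $h$ be the target. With probability $1-O(1/d)$, all $m$ pairs $(X,w_j^0)$ are good. By (1), $\langle w_j^1,x\rangle=z(X,w_j^0,a_jh,x)$ for every $x$. Hence $\sigma(\langle w_j^1,x\rangle)=a_jh(x)/A$, and $\Phi(w^1,x)=h(x)/A$. ∎

## C Proof of Theorem 2.3

### C.1 Conventions and the induction hypothesis

Set $\kappa=\epsilon/100$ and

$$\tau=d^{-1/2+\kappa},\qquad \nu=d^{-1/2+2\kappa},\qquad k=d^{1/2+3\kappa},\qquad \mu=d^{-1/10}.$$

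In this appendix, $A\lesssim B$ means that $A\le d^{C\delta}B$ for large $d$, where $C$ depends only on the class. We choose $\delta$ small enough that every such $C\delta$ is below $\kappa/10$. Note that $T\le2\log d$ and $m,\lambda,\log d\lesssim1$.

An event is *likely* if it has probability $1-O(d^{-\delta})$. By Markov's inequality, it is likely that a nonnegative variable is $\lesssim$ its mean. We use $O(1)$ likely events per iteration, so all of them hold with probability $1-o(1)$. A random vector $\xi$ is *$K$-subgaussian* if $\mathbb Ee^{\langle v,\xi\rangle}\le e^{K^2\|v\|^2/2}$ for all $v$.

We show by induction that $V_t$ is spanned by the columns of a matrix $Z\in\mathbb R^{d\times r}$, with $r\le m(t+1)$, whose first two rows $S$ and remaining rows $Q$ satisfy:

- **(I1)** $\|Q^\top Q-I\|_2\le(t+1)\mu$.
- **(I2)** Each column of $Q$ is within Euclidean distance $\mu$ of a vector with entries at most $d^{-1/2+\kappa/2}$ in absolute value.
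- **(I3)** $\|S\|_2\le q_t:=d^{-\alpha/2+5\kappa}(1+\lambda)^{(1+\kappa)t/2}$.

The assumption on $T$ gives $\tau\le q_t\le d^{-\epsilon/4}$. At $t=0$, take $Z$ to be $W_0$ rescaled to entry variance $1/d$. The three conditions are then likely by Gaussian concentration.

From now on, condition on the past, assume (I1)–(I3), and write $q=q_t$.

Call a row $Q_l$ *light* if $\|Q_l\|\le\tau$, and *heavy* otherwise. By (I2), $Q$ is within Frobenius distance $\sqrt r\mu$ of a matrix whose rows have norm at most $\tau/2$. Consequently

$$\sum_{l\text{ heavy}}\|Q_l\|^2\le4r\mu^2,\qquad \sum_{l\ge3}\|Q_l\|^3\lesssim\tau+\mu^3\lesssim\mu^3. \tag{5}$$

For a fresh sample and an independent $g\sim N(0,I_r)$, define

$$z=Z^\top x,\qquad \tilde z=z+\nu g,\qquad \zeta=\sum_{l\text{ light}}x(l)Q_l+\nu g.$$

The vector $\zeta$ is independent of $(y,\tilde z-\zeta)$. Its covariance $\Sigma$ satisfies $\|\Sigma-I\|_2=o(1)$. We call $\omega=(y,\tilde z)$ the *side information* of the sample.

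### C.2 Level sets have small boundaries

Let $\mathcal A$ consist of all subsets of $\mathbb R^m$ of the form $\{H(\cdot;\theta)>0\}$ or $\{\langle a,\psi(y,\cdot;\theta)\rangle>u\}$.

**Lemma 4.** *Let $A\in\mathcal A$, let $L:\mathbb R^r\to\mathbb R^m$ be affine, let $G\sim N(0,I_r)$, and let $0<\rho<1$. The probability that $\mathbf 1_A\circ L$ is nonconstant on the ball of radius $\rho$ around $G$ is $\lesssim\rho$, uniformly in $A$ and $L$.*

*Proof.* The map $L$ depends on at most $m$ directions. By rotation invariance, and by adding unused coordinates if needed, we may assume $r=m$.

*Classes (P) and (R).* Membership in $L^{-1}A$ can be decided in $O(1)$ rounds. Each round reads the signs, in $\{-,0,+\}$, of at most $m$ polynomials of degree at most $D=O(1)$, chosen according to the earlier signs.

For (P), one test suffices. For (R), one round per layer determines the activation pattern. Given the pattern, $H$ is affine and $\langle a,\psi\rangle$ is a constant multiple of $f'(yH)$. Since $f'$ is monotone, one more linear test suffices.

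We use an anticoncentration idea from [Kan14]. Let $\rho'=2\sqrt m\rho$. Call a point *bad* if $|P|<\rho'|\partial_jP|$ there, for some $j$ and some partial derivative $P$, of any order including zero, of a polynomial tested at that point.

On a line parallel to the $j$th axis, the sequence of signs is constant on each of $m^{O(1)}$ intervals. On such an interval, a polynomial of degree at most $D$ satisfies $|P|<\rho'|P'|$ only within distance $D\rho'$ of a complex root. Integrating over these lines, and summing over tests, derivatives and $j$, shows that $G$ is bad with probability at most $m^{O(1)}\rho$.

At a point $v$ that is not bad, every tested polynomial satisfies $|\partial^\gamma P(v)|\le\rho'^{-|\gamma|}|P(v)|$ for all multi-indices $\gamma$. For $\|e\|\le\rho$, Taylor's formula gives

$$|P(v+e)-P(v)|\le\big(\exp(\|e\|_1/\rho')-1\big)|P(v)|\le0.7|P(v)|.$$

By induction on the rounds, all signs are constant on the ball.

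*Class (D).* We use a standard grid count; see [YC04]. The sets $L^{-1}A$ belong to a fixed definable family. By [Dri98, Chapters 3–4], the boundary $E$ of such a set has empty interior, and its intersection with any affine subspace has $O(1)$ connected components, uniformly over the family.

Cover a cube of side $3$ by a grid of mesh $\rho$, shifted so that no vertex lies in $E$. For each closed cell meeting $E$, choose a face of least dimension $j\ge1$ that meets $E$. The relative boundary of this face misses $E$. So the face contains a whole component of the intersection of $E$ with its affine hull.

There are $O(\rho^{j-m})$ such hulls, and each face belongs to at most $2^m$ cells. Hence $O(\rho^{1-m})$ cells meet $E$. The $\rho$-neighborhood of $E$ therefore has volume $O(\rho)$ in each unit cube. Summing over unit cubes, weighted by the maximum of the Gaussian density on each, completes the proof. ∎

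### C.3 A local central limit theorem

**Lemma 5.** *Let $p$ be the density of $\zeta$, or of $\zeta$ with one term $x(l)Q_l$ removed. Let $\varphi$ be the centered Gaussian density with the same covariance. For every unit vector $v$ and $0\le j\le3$,*

$$\int\frac{(\partial_v^j(p-\varphi))^2}{\varphi}\lesssim\tau^4.$$

*Proof.* Change variables so that the covariance is $I$. The light rows become vectors $b_l$ with $\|b_l\|\le2\tau$ and $\sum_l b_lb_l^\top\preceq(1-\nu^2/2)I$.

Let $w\in\mathbb C^r$ have density $\pi^{-r}e^{-\|w\|^2}$, and let a dot denote the bilinear product. Parseval's identity for Hermite polynomials, in the form of [Bar61], states that

$$\int\frac{h^2}\varphi=\mathbb E_w\Big|\int h(u)e^{w\cdot u-w\cdot w/2}\,du\Big|^2$$

whenever the left side is finite. It is finite for $h=\partial_v^j(p-\varphi)$, since $p$ is a finite mixture of Gaussians with covariance at most $I$. For this $h$, the inner integral is $(-v\cdot w)^j(F(w)-1)$, where

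$$F(w)=\prod_l\cosh(b_l\cdot w)\,e^{-(b_l\cdot w)^2/2}.$$

For complex $a$ we have $|\cosh(a)e^{-a^2/2}|\le e^{|a|^2/2}$. For $|a|\le1$, the power series gives $|\cosh(a)e^{-a^2/2}-1|\le|a|^4$.

Put $\rho=1/(16r\tau^2)$. When $\|w\|^2\le\rho$, the second bound gives

$$|F(w)-1|\le e^{4\tau^2\|w\|^4}-1\le4\tau^2\|w\|^4e^{\|w\|^2/(4r)}.$$

Since $\|w\|^2$ has the $\mathrm{Gamma}(r,1)$ law, this region contributes $O(r^7\tau^4)$.

When $\|w\|^2>\rho$, the first bound gives $|F(w)-1|^2\le4e^{(1-\nu^2/2)\|w\|^2}$. This region contributes at most

$$4e^{-\nu^2\rho/4}\,\mathbb E\big[\|w\|^6e^{(1-\nu^2/4)\|w\|^2}\big]\le4e^{-d^{2\kappa}/(64r)}(r+2)^3(4/\nu^2)^{r+3},$$

which is smaller than any power of $d$. ∎

By Cauchy–Schwarz, these densities satisfy

$$\|p-\varphi\|_{L^1}\lesssim\tau^2,\qquad \|\partial_v^jp\|_{L^1}=O(1)\quad(j\le3). \tag{6}$$

For the density of $\zeta$, the identity $\nabla\varphi(u)=-\Sigma^{-1}u\,\varphi(u)$ also gives

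$$\int\|\nabla p(u)+\Sigma^{-1}u\,p(u)\|\,du\lesssim\tau^2. \tag{7}$$

We record one more consequence. For every $A\in\mathcal A$ and $M\in\mathbb R^{r\times m}$,

$$\Pr\big(\mathbf 1_A(M^\top z)\ne\mathbf 1_A(M^\top\tilde z)\mid y\big)\lesssim\nu. \tag{8}$$

To see this, note that $\|z-\tilde z\|\le\nu\sqrt r\log d$ except with probability smaller than any power of $d$. On the event in (8), the indicator is then nonconstant on the ball of this radius around $\tilde z$. Condition on $\tilde z-\zeta$, replace $\zeta$ by $\Sigma^{1/2}G$ using (6), and apply Lemma 4.

### C.4 The input given its side information

Define $\beta=\mathbb E[\Sigma^{-1}\zeta\mid\omega]$ and $\bar x=x-\mathbb E[x\mid\omega]$. Define $e\in\mathbb R^d$ by

$$\mathbb E[x\mid\omega]=Z\beta+(yJS\beta,0)+e. \tag{9}$$

A subscript $i$ refers to the $i$th sample of the new batch. Given all the side information, the $\bar x_i$ are independent and centered.

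**Lemma 6.** *The following statements about $(\omega_i)_{i\le n}$ are likely. For every $i$, $\|\mathbb E[x_i\mid\omega_i]\|\lesssim1$, and $\bar x_i$ is conditionally $K$-subgaussian with $1\le K\lesssim1$. Moreover,*

$$\Big\|\sum_i\beta_i\beta_i^\top\Big\|_2\le(1+o(1))n,\qquad \sum_i\|e_{i,U}\|^2\lesssim nq^3,\qquad \sum_i\|e_{i,\perp}\|^2\lesssim n\mu^3.$$

*Proof.* Given $y$, the signs $x(l)$ with $l\ne2$ are independent and uniform. We have $z=\sum_{l\ne2}x(l)R_l$, where $R_1=S^\top u_y$, $u_y=(1,y)^\top$, and $R_l=Q_l$ for $l\ge3$.

Let $p_y$ be the density of $\tilde z$ given $y$, and let $p_{y,l}$ be this density with term $l$ removed. Put $F(s)=p_{y,l}(\cdot+sR_l)$. Then

$$p_y=\tfrac12(F(1)+F(-1)),\qquad p_y\,\mathbb E[x(l)\mid\omega]=\tfrac12(F(-1)-F(1)).$$

Two integrations by parts give

$$p_y\,\mathbb E[x(l)\mid\omega]+\langle R_l,\nabla p_y\rangle=\frac14\int_{-1}^1(1-s^2)F'''(s)\,ds.$$

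The density $p_{y,l}$ is a mixture of translates of a density from Lemma 5. By (6), the vector $\beta^*=-\nabla\log p_y(\tilde z)$ therefore satisfies

$$\mathbb E\big|\mathbb E[x(l)\mid\omega]-\langle R_l,\beta^*\rangle\big|=O(\|R_l\|^3).$$

Averaging (7) over translations by $\tilde z-\zeta$ gives $\mathbb E\|\beta-\beta^*\|\lesssim\tau^2$. Now use $x_U=x(1)u_y$, the identity $u_yu_y^\top=I+yJ$, and (5). We obtain

$$\mathbb E\|e_U\|\lesssim q^3+q\tau^2\lesssim q^3,\qquad \mathbb E\|e_\perp\|\lesssim\mu^3. \tag{10}$$

Next,
$$\Pr\big(p_y(\tilde z)<d^{-10r}\big)\le\Pr(\|\tilde z\|_\infty>d)+(2d)^rd^{-10r}\le d^{-8}.$$
Outside this event, Bayes' rule bounds the conditional density of $x$, relative to the uniform law, by $2(2\pi\nu^2)^{-r/2}d^{10r}\le d^{11r}$. Hence every unit vector $v$ satisfies

$$\Pr(|\langle v,x\rangle|>s\mid\omega)\le2d^{11r}e^{-s^2/2}.$$

This bounds both the norm of the conditional mean and the subgaussian constant by $O(\sqrt{r\log d})$.

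By Jensen's inequality, $\beta$ is $O(1)$-subgaussian and $\mathbb E\beta\beta^\top\preceq\Sigma^{-1}$. The sum $\sum_i\beta_i\beta_i^\top$ has expected Frobenius deviation $\lesssim\sqrt n$ from its mean, which gives the first displayed bound of the lemma.

It is also likely that $\max_i\|\beta_i\|\lesssim1$. Then (9) gives $\max_i\|e_i\|\lesssim1$, and the other two bounds follow from (10) and Markov's inequality. ∎

### C.5 The gradient coefficients

Let $X$ have the new samples as rows. The columns of the new gradient span $X^\top\mathcal C$, where

$$\mathcal C=\Big\{\big(\langle a,\psi(y_i,W_t^\top x_i;\theta_t)\rangle\big)_{i\le n}:a\in\mathbb R^m\Big\}.$$

The next lemma shows that the side information nearly determines this subspace.

**Lemma 7.** *There is a set $\mathcal N$ in the ball of radius $3$ of $\mathbb R^n$, determined by $(\omega_i)_{i\le n}$, with $\log|\mathcal N|\lesssim1$, such that the following is likely. For every unit $c\in\mathcal C$ there is $c^\circ\in\mathcal N$ with*

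$$\|c-c^\circ\|_1\lesssim d^{(1-\alpha)/2+3\kappa}.$$

*Proof.* Write $W_t=ZM$. For $c$ generated by $a$, put $\tilde c_i=\langle a,\psi(y_i,M^\top\tilde z_i;\theta_t)\rangle$.

The events $\mathbf 1\{c_i>u\}\ne\mathbf 1\{\tilde c_i>u\}$, indexed by $(a,u)$, have probability $\lesssim\nu$ by (8). Each is the symmetric difference of two halfspaces in $m$ features, so they form a class of VC dimension $O(m)$. For such a class, the largest deviation of a count from its mean has expectation $O(\sqrt{nm})$ [Ver18, Theorem 8.3.23]. It is therefore likely that

$$\#\{i:\mathbf 1\{c_i>u\}\ne\mathbf 1\{\tilde c_i>u\}\}\le k\quad\text{for all }a,u. \tag{11}$$

For unit $c$, let $b=\min\{\|c\|_\infty,k^{-1/2}\}$, and let $[\cdot]_b$ clip each entry to $[-b,b]$. The distance $\|c-[c]_b\|_1$ is zero if $b=\|c\|_\infty$. Otherwise it is at most $\sum_ic_i^2/b=kb$.

Integrating (11) over $u\in[-b,b]$ gives $\|[c]_b-[\tilde c]_b\|_1\le2kb$. The squared Euclidean norm of this difference is at most $4kb^2\le4$. Thus

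$$\|[\tilde c]_b\|\le3,\qquad \|c-[\tilde c]_b\|_1\le3kb.$$

The $2n$ linear forms $\tilde c_i\pm b$ in the variables $(a,b)$ have at most $(4n+1)^{m+1}$ sign patterns. On each pattern, $[\tilde c]_b$ is linear in $(a,b)$. So all clipped vectors lie in that many subspaces of dimension at most $m+1$.

Let $\mathcal N$ be the union of $n^{-1/2}$-nets of the balls of radius $3$ in these subspaces. Then $\log|\mathcal N|=O(m\log d)$, and some $c^\circ\in\mathcal N$ has $\|c-c^\circ\|_1\le3kb+1$. Since $kb\le\sqrt k$, this proves the case $\alpha=\frac12$.

In class (P), the functions $x\mapsto\langle a,\psi(y,W_t^\top x;\theta_t)\rangle$ form a space of dimension at most $m$ of polynomials of degree at most $D=O(1)$ on the cube. Hypercontractivity gives $\|P\|_{L^p}\le(p-1)^{D/2}\|P\|_{L^2}$ for $p\ge2$ [ODo14, Theorem 9.21].

Take an $L^2$-orthonormal basis of this space. Using $p=\log d$, it is likely that all its values on the batch are $\lesssim1$. Using $p=4$ and Chebyshev's inequality, it is likely that its empirical Gram matrix is at least $I/2$. Every unit $c\in\mathcal C$ then has $\|c\|_\infty\lesssim n^{-1/2}$, so $kb\lesssim d^{3\kappa}$. ∎

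### C.6 The sampling noise

Let $\bar X$ have rows $\bar x_i$, and put $\xi(c)=d^{-1/2}\bar X^\top c$.

**Lemma 8.** *It is likely that for every unit $c\in\mathcal C$, the vector $\xi=\xi(c)$ satisfies*

$$\|\xi_U\|\lesssim d^{-\alpha/2+3\kappa},\qquad \big|\|\xi_\perp\|-1\big|\lesssim d^{-0.11},\qquad \|Q^\top\xi_\perp\|\lesssim d^{-0.11},$$

*and $\xi_\perp$ is at distance $\lesssim d^{-0.11}$ from a vector whose entries are $\lesssim d^{-1/2}$ in absolute value.*

*Proof.* Condition on side information satisfying Lemma 6. For each fixed $c$, the vector $\bar X^\top c$ is $K\|c\|$-subgaussian. A union bound gives $\|(\bar X^\top c^\circ)_U\|\lesssim1$ for all $c^\circ\in\mathcal N$. Since $\|\bar x_{i,U}\|\le2\sqrt2$, Lemma 7 gives the first claim.

For the other claims, let $\ell=\lceil d^{3/4}\rceil$. After removing the $\ell$ largest entries of $c-c^\circ$, the remainder has norm at most

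$$\|c-c^\circ\|_1/\sqrt\ell\lesssim d^{-1/8+3\kappa}\le d^{-0.11}.$$

Form all sums of a point of $\mathcal N$ and a point of a $d^{-1}$-net of the $\ell$-sparse vectors of norm at most $4$. Normalize the nonzero sums. This gives a set $\mathcal N'$ of unit vectors, determined by the side information, with $\log|\mathcal N'|\lesssim\ell$. Every unit $c\in\mathcal C$ is at distance $\lesssim d^{-0.11}$ from $\mathcal N'$.

The usual net bound makes it likely that $\|\bar X\|_2=O(K(\sqrt n+\sqrt d))\lesssim\sqrt d$. It therefore suffices to prove the remaining claims for $c\in\mathcal N'$.

Take a union bound over $\mathcal N'$, over all sets of $\ell$ coordinates, and over $\frac12$-nets of the unit spheres in dimensions $r$ and $\ell$. It shows that $\|Q^\top\xi_\perp\|$ and the norm of any $\ell$ entries of $\xi$ are $\lesssim\sqrt{\ell/d}$. In particular, all entries other than the $\ell$ largest are $\lesssim d^{-1/2}$.

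It remains to estimate the norm. We have

$$d\|\xi_\perp\|^2=\sum_ic_i^2\|\bar x_{i,\perp}\|^2+Y,\qquad Y:=\sum_{i\ne j}c_ic_j\langle\bar x_{i,\perp},\bar x_{j,\perp}\rangle.$$

By Lemma 6, the first sum differs from $d$ by $\lesssim\sqrt d$.

Let $N_I=\sum_{i\in I}c_i\bar x_{i,\perp}$. Then $Y=4\mathbb E_I\langle N_I,N_{I^c}\rangle$ for a uniformly random subset $I\subseteq[n]$. For fixed $I$, the vectors $N_I$ and $N_{I^c}$ are independent and $K$-subgaussian. Use Jensen's inequality and the identity $e^{\|v\|^2/2}=\mathbb Ee^{\langle G,v\rangle}$ for standard Gaussian $G$. For $32s^2K^4\le1$, this gives

$$\mathbb Ee^{sY}\le\max_I\mathbb Ee^{8s^2K^2\|N_I\|^2}\le(1-16s^2K^4)^{-d/2}\le e^{16ds^2K^4}.$$

Hence $\Pr(|Y|>u)\le2e^{-u^2/(64K^4d)}$ for $u\le K^2d$. A union bound over $\mathcal N'$ gives $|Y|/d\lesssim\sqrt{\ell/d}$, as required. ∎

### C.7 Completing the induction

Define a linear map on $\mathcal C$ by

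$$v(c)=d^{-1/2}\Big(X^\top c-Z\sum_ic_i\beta_i\Big).$$

The subtracted vector lies in $V_t$, so $V_{t+1}=V_t+v(\mathcal C)$. By (9),

$$v(c)=\xi(c)+d^{-1/2}\Big(JS\sum_ic_iy_i\beta_i,\,0\Big)+d^{-1/2}\sum_ic_ie_i.$$

Let $\|c\|=1$. By Lemma 6, the middle term has norm at most $(1+o(1))\sqrt\lambda\,q$. By Lemmas 6 and 8 and Cauchy–Schwarz, the first two coordinates of the other terms have norm $\lesssim d^{-\alpha/2+3\kappa}+q^{3/2}$. Since $d^{-\alpha/2+5\kappa}\le q\le d^{-\epsilon/4}$, this contribution is $o(q)$. Therefore

$$\|v(c)_U\|\le(1+o(1))\sqrt\lambda\,q,\qquad \|v(c)_\perp-\xi(c)_\perp\|\lesssim\mu^{3/2}\le d^{-0.11}.$$

Append to $Z$ the images under $v$ of an orthonormal basis of $\mathcal C$. This adds at most $m$ columns. By Lemma 8, the new diagonal and off-diagonal blocks of $Q^\top Q-I$ have spectral norm $\lesssim d^{-0.11}$, which is $o(\mu)$. This gives (I1), and the last claim of Lemma 8 gives (I2). Finally,

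$$\|S_{\rm new}\|_2^2\le q^2\big(1+(1+o(1))\lambda\big)\le q^2(1+\lambda)^{1+\kappa},$$

which is (I3) at time $t+1$.

### C.8 The test error

With probability $1-o(1)$, conditions (I1)–(I3) hold at time $T$. Write $W_T=ZM$ and $A=\{H(\cdot;\theta_T)>0\}$.

The density $p_{y,1}$ from Lemma 6 does not depend on $y$. By (6) with $j=1$, it is within total variation distance $O(q_T)$ of $p_y$. Combining this with (8),

$$\big|\Pr(M^\top z\in A\mid y=1)-\Pr(M^\top z\in A\mid y=-1)\big|\lesssim q_T+\nu.$$

The right side is at most $2d^{-\epsilon/4}$, so the difference is $o(1)$. The labels are balanced, and hence

$$\mathrm{err}_T\ge\tfrac12\Pr(M^\top z\notin A\mid y=1)+\tfrac12\Pr(M^\top z\in A\mid y=-1)=\tfrac12-o(1).\qquad∎$$
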